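\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
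\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Range}{\mathrm{Range}}
\newcommand{\sign}{\mathrm{sign}}

\title{Certifying Reconstructions in Misspecified Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for phase retrieval with generative priors rest on assumptions that a user cannot inspect. We ask whether the accuracy of an $n$-dimensional reconstruction can instead be verified from $m$ held-out samples of $y=f(\ba^T\bx)$, when $\ba$ is Gaussian and the link $f$ is unknown. In the compressive regime $m\le cn$, we determine the sample complexity of this task for every link, up to constants that do not depend on the link. The answer separates three standard models that share the same estimation guarantee. With noise $\eta\sim\calN(0,\sigma^2)$ and $m=o(\sqrt n)$, the smallest error that can be certified is of order $m^{-1/3}\sqrt{\log m}$ for $y=|\ba^T\bx|+\eta$, is asymptotic to $\sigma/\sqrt{8\log m}$ for $y=(\ba^T\bx)^2+\eta$, and tends to $\sigma$ for $y=|\ba^T\bx+\eta|$. For larger $m$, the last two rates give way to $n^{1/4}/\sqrt m$. One polynomial-time procedure attains all of these rates and is valid for every link. The lower bounds hold even when the reconstruction is exact, and they also apply to testing whether the signal lies in the range of the generative model.
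\end{abstract}

\section{Introduction}

In compressed sensing, it is easy to check a reconstruction $\bw$ of a signal $\bx\in\bbR^n$. One sets aside a few Gaussian measurements $y=\ba^T\bx$ and compares them with the predictions $\ba^T\bw$. The number of measurements needed does not depend on $n$, on the prior, or on the algorithm that produced $\bw$~\cite{ward}.

This check uses knowledge of the measurement model. Misspecified phase retrieval (MPR)~\cite{neykov,yang} dispenses with that knowledge. It assumes only a {\em single index model (SIM)}
\begin{equation}\label{eq:sim}
 y=f(\ba^T\bx),\qquad \ba\sim\calN(\mathbf 0,\mathbf I_n),\qquad \|\bx\|_2=1,
\end{equation}
whose unknown, possibly random link satisfies $\nu:=\Cov[y,(\ba^T\bx)^2]\ne0$. The basic examples are
\begin{equation}\label{eq:three}
 y=|\ba^T\bx|+\eta,\qquad y=(\ba^T\bx)^2+\eta,\qquad y=|\ba^T\bx+\eta|.
\end{equation}
Liu, Wang and Liu~\cite{lwl} combined MPR with the generative priors of~\cite{bora}. For an $L$-Lipschitz generative model $G$ with $k$-dimensional inputs, their two-step algorithm has error of order $\sqrt{(k\log L)(\log m)/m}$ in each of the models~\eqref{eq:three}. The guarantee requires a starting point correlated with $\bx$, exact projections onto $\Range(G)$, and $\bx\in\Range(G)$. Each of these can fail, and the output is a plausible-looking element of $\Range(G)$ whether or not they do. We therefore ask:
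\begin{center}
{\em When the link is unknown, how much accuracy can the data certify?}
\end{center}

The obstacle is that a wrong signal can be mistaken for a different link. Suppose that $\bx$ is proportional to $\bw+\tau\bv$ for a unit vector $\bv\perp\bw$. Seen as a function of $\ba^T\bw$, the observation $y$ still follows a SIM, whose link has been blurred by Gaussian input noise of level $\tau$. There are two ways to exclude such an error. One can look for $\bv$ among $n-1$ dimensions, or one can show that the observed link is too sharp to have been blurred. We prove that these two kinds of evidence together are optimal for every link. For the models~\eqref{eq:three} with $\eta\sim\calN(0,\sigma^2)$, the outcome is given in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Model & Order for $m\le cn$ & $m\to\infty$ with $m=o(\sqrt n)$\\
\midrule
$|\ba^T\bx|+\eta$ & $m^{-1/3}\sqrt{\log m}$ & $\Theta(m^{-1/3}\sqrt{\log m})$\\
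$(\ba^T\bx)^2+\eta$ & $\min\{1/\sqrt{\log m},\ n^{1/4}/\sqrt m\}$ & $(1+o(1))\,\sigma/\sqrt{8\log m}$\\
$|\ba^T\bx+\eta|$ & $\min\{1,\ n^{1/4}/\sqrt m\}$ & $(1+o(1))\,\sigma$\\
\bottomrule
\end{tabular}
\caption{The smallest error that can be certified for an exact reconstruction.}\label{tab}
\end{table}

\subsection{Related Work}

We group the closest results according to what is known about the measurement model, and then credit the techniques that we use.

\textbf{Accuracy assessment with a known link}: Cross validation for compressed sensing is analyzed in~\cite{ward}. Recent work treats certification from additional Fourier measurements~\cite{bafarassat} and the assessment of hallucinations in inverse problems~\cite{iagaru}. In regression, confidence sets that remain valid outside a structured class can be much larger than the estimation error~\cite{nickl}, and knowledge of the noise level is crucial~\cite{baraud}. In linear regression with an isotropic design and unknown noise level, the unexplained variance can be estimated to within $O(\sqrt n/m)$ when $m\le n$~\cite{dicker,vg,kong}, and order $\sqrt n$ samples are necessary~\cite{vv}. Kong and Valiant~\cite{kong} also treat agnostic linear prediction and the logistic model. The term $n^{1/4}/\sqrt m$ in Table~\ref{tab} is the counterpart of these results. It gives no information when $m=o(\sqrt n)$.

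\textbf{Accuracy assessment with an unknown link}: Bellec~\cite{bellec} estimates the correlation between the index and a convex M-estimator when $m$ is proportional to $n$. Xu et al.~\cite{xu} obtain confidence sets for the index by inverting tests that are calibrated for every link under a Gaussian design, and study their asymptotic shape. Our first test is calibrated by the same kind of Gaussian argument. The works on MPR~\cite{neykov,yang,lwl} concern estimation. We are not aware of an earlier link-by-link characterization of the certifiable error, or of the dimension-free rates in the first two rows of Table~\ref{tab}.

\textbf{Techniques}: The blur described above is an error of Berkson type (see, e.g.,~\cite{schennach}), and bounding it from above is in the spirit of one-sided inference~\cite{donoho}. Reading a noise level from the decay of a Fourier transform is familiar from deconvolution~\cite{butucea}, and the exponent $1/3$ is familiar from the estimation of kinks~\cite{raimondo}. Our third test uses the Neyman--Pearson inequality behind randomized smoothing~\cite{cohen}. Our general theorem combines Le Cam's tests between convex families~\cite{lecam}, in the variational form of~\cite{gjn}, with a second moment calculation of the kind used for SIMs in~\cite{mondelli,damian}. Finally, Lou, Bresler and Pananjady~\cite{lou} construct Markov kernels that approximately map $\calN(\theta,1)$ to a Gaussian with mean $\theta^2$, with a variance polylogarithmic in the inverse error, in order to prove computational hardness. Our Lemma~\ref{lem:intensity} is a construction of this type. Its proof uses a saddle point argument to reach the exact threshold for our problem.

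\subsection{Contributions}

\begin{itemize}
 \item We give a polynomial-time procedure that returns an upper confidence bound on the error of any candidate. It is valid for every signal, link and sample size, with no moment assumptions (Theorem~\ref{thm:alg}).
 \item We show that the sample complexity of certification is governed by a single variational quantity, for every link and with link-independent constants (Theorem~\ref{thm:general}).
 \item We establish Table~\ref{tab}, including its logarithmic factors and two exact constants (Theorem~\ref{thm:three}). Our procedure attains these rates without being told the model or $\sigma$. The same lower bounds limit every test of the hypothesis $\bx\in\Range(G)$ (Corollary~\ref{cor:range}).
\end{itemize}

\section{Problem Formulation}

We first fix notation and then define certificates.

\subsection{Notation}

We write $[m]=\{1,\ldots,m\}$ and $u_+=\max\{u,0\}$. The unit sphere in $\bbR^n$ is $\calS^{n-1}$, and $B^k(r)$ is the ball of radius $r$ in $\bbR^k$. We assume $n\ge3$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_\sigma$ is the density of $\calN(0,\sigma^2)$. We write $\TV$ for total variation distance and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The sub-exponential norm of $y$ is $K_y=\sup_{p\ge1}p^{-1}(\bbE|y|^p)^{1/p}$. An infimum over the empty set, and a positive number divided by zero, are $\infty$.

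A level $\alpha\in(0,0.1]$ is fixed throughout. Positive constants $c,C$ may change between occurrences and may depend on $\alpha$. In statements about a specific model, they and the constants in $O(\cdot)$ and $\Theta(\cdot)$ may also depend on that model. They never depend on $m$ or $n$.

\subsection{Setup}

A {\em link} is any Markov kernel from $\bbR$ to $\bbR$. We write $\bbP_{\bx,f}$ for the law of $m$ independent samples $(\ba_i,y_i)$ from~\eqref{eq:sim}. A candidate $\bw\in\calS^{n-1}$ is given, for example the output of the algorithm of~\cite{lwl} on separate data. We set $\bPi=\mathbf I_n-\bw\bw^T$. Since the link can absorb the sign of $\bx$, we measure error by
\begin{equation}
 \err(\bw,\bx)=\tan\theta,\qquad \theta=\arccos|\bw^T\bx|.
\end{equation}
This bounds $\min_\pm\|\bw\pm\bx\|_2$ from above, and the ratio of the two tends to one as $\theta\to0$.

\begin{definition}
 A {\em certificate} is a statistic $R\in[0,\infty]$ such that $\bbP_{\bx,f}(\err(\bw,\bx)\le R)\ge1-\alpha$ for all $\bx\in\calS^{n-1}$ and all links $f$. The {\em certifiable error} of a link $f$ is
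 \begin{equation}
  \rho_f(m,n)=\inf\big\{\tau>0:\ \text{some certificate satisfies }\bbP_{\bw,f}(R\le\tau)\ge1-\alpha\big\}.
 \end{equation}
\end{definition}

Thus $\rho_f$ describes a favorable case: the candidate is exact, and the certificate may be tailored to $f$ provided that it stays valid for other links. By rotational invariance, $\rho_f$ does not depend on $\bw$.

We pay particular attention to the following models, in which $\eta\sim\calN(0,\sigma^2)$ is independent of $\ba$ and $\sigma>0$ is fixed.
\begin{itemize}
 \item \textbf{Model A}: $y=F(|\ba^T\bx|)+\eta$, where $F\in C^2[0,\infty)$, $F''$ is bounded, and $F'(0)\ne0$. This includes $F(t)=t$, as well as the links $F(t)=t+2\tanh t$ and $F(t)=2t^2+3\sin t$ from the experiments of~\cite{lwl}.
 \item \textbf{Model B}: $y=(\ba^T\bx)^2+\eta$.
 \item \textbf{Model C}: $y=|\ba^T\bx+\eta|$.
\end{itemize}

\section{Algorithm}

Our certificate is the smallest of three bounds. Let $g_i=\ba_i^T\bw$, and let $C_0$ be a sufficiently large constant depending only on $\alpha$.

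\begin{enumerate}
 \item The first bound looks for signal orthogonal to $\bw$. It uses the pseudo-observations $\tilde y_i=(y_i-\bar y)g_i$, where $\bar y=\frac1m\sum_iy_i$, from the second step of~\cite{lwl} (see also~\cite{neykov}). If $\tilde\by=\mathbf 0$, set $R_1=\infty$. Otherwise, set
 \begin{equation}\label{eq:R1}
  \bb=\frac{\sum_{i}\tilde y_i\ba_i}{\|\tilde\by\|_2},\qquad
  R_1=\frac{\big(\|\bPi\bb\|_2^2-n+C_0\sqrt n\big)_+^{1/2}+C_0}{\big(|\bw^T\bb|-C_0\big)_+}.
 \end{equation}

 \item The second bound looks for high frequencies in the link, which a blur would suppress. Let $\calK(s)=\int_1^2\cos(\lambda s)\,d\lambda$. For integers $0\le j\le\log_2m$, let
 \begin{equation}
  \omega_j=2^{-j}m^{1/3},\qquad Z_j=\frac1m\sum_{i}\sign(y_i)\,\calK(\omega_jg_i),\qquad z_j=|Z_j|-\frac{C_0}{m^{1/3}\omega_j}.
 \end{equation}
 Set
 \begin{equation}\label{eq:R2}
  \hat s=\min_{j:\,z_j>0}\frac{\sqrt{2\log(1/z_j)}}{\omega_j},\qquad R_2=\tan\arcsin(\min\{\hat s,1\}).
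 \end{equation}

 \item The third bound looks for a steep part of the link, which a blur would flatten. For $\ell\in[m]$ and a closed interval $I$ containing $N_I\ge1$ of the $g_i$, let
 \begin{equation}
  p^\pm(I,\ell)=\frac{\#\{i:g_i\in I,\ y_i>\ell\}}{N_I}\pm\sqrt{\frac{\log(C_0m^3)}{2N_I}}.
 \end{equation}
 Set
 \begin{equation}\label{eq:R3}
  R_3=\inf_{I,J,\ell:\ p^-(I,\ell)>p^+(J,\ell)}\ \frac{\mathrm{diam}(I\cup J)}{\Phi^{-1}(p^-(I,\ell))-\Phi^{-1}(p^+(J,\ell))}.
 \end{equation}
 Only intervals with endpoints among the $g_i$ need to be examined, so this takes polynomial time.
\end{enumerate}

\begin{algorithm}[h]
\caption{Certifying a reconstruction under an unknown link}\label{alg}
{\bf Input}: candidate $\bw$, held-out samples $\{(\ba_i,y_i)\}_{i=1}^m$
\begin{algorithmic}[1]
\STATE Compute $g_i=\ba_i^T\bw$ for $i\in[m]$
\STATE Compute $R_1$, $R_2$ and $R_3$ from~\eqref{eq:R1},~\eqref{eq:R2} and~\eqref{eq:R3}
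\end{algorithmic}
{\bf Output}: $R=\min\{R_1,R_2,R_3\}$
\end{algorithm}

\section{Theoretical Results}

We begin with the guarantees for Algorithm~\ref{alg}. All proofs are in the supplementary material.

\begin{theorem}\label{thm:alg}
 The output $R$ of Algorithm~\ref{alg} is a certificate. Moreover, with $\tau_0=\err(\bw,\bx)$, the following hold.
 \begin{enumerate}
  \item[(i)] If $K_y<\infty$, $\nu\ne0$, $\tau_0\le1$ and $m\ge CK_y^2/\nu^2$, then with probability at least $1-\alpha$,
  \[ R\le\tau_0+\frac{CK_y}{|\nu|}\cdot\frac{n^{1/4}}{\sqrt m}.\]
  \item[(ii)] In Model A, if $\varepsilon:=\tau_0+m^{-1/3}\le c$, then $R\le C\varepsilon\sqrt{\log(1/\varepsilon)}$ with probability at least $1-\alpha$.
  \item[(iii)] In Model B, if $m\to\infty$ and $\tau_0=o(1/\sqrt{\log m})$, then for each fixed $\delta>0$ we have $R\le(1+\delta)\sigma/\sqrt{8\log m}$ with probability tending to one.
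  \item[(iv)] In Model C, if $m\to\infty$ and $\tau_0=o(1)$, then for each fixed $\delta>0$ we have $R\le(1+\delta)\sigma$ with probability tending to one.
 \end{enumerate}
 Parts (ii)--(iv) hold uniformly in $n$.
\end{theorem}

We next turn to arbitrary links. Let $g,h$ be independent standard normal variables, and let $P_f$ be the law of $(g,f(g))$. For $\tau\in(0,\infty)$, let $\calQ_\tau$ be the set of laws of $(g,h,y)$ with $y=p(g+\tau h)$, as $p$ ranges over all links. For $Q\in\calQ_\tau$, let $Q_{gy}$ be the marginal law of $(g,y)$, and let $\Lambda(Q)=\bbE_Q\big[(\bbE_Q[h\mid g,y])^2\big]$. Define
\begin{equation}\label{eq:Delta}
 \Delta_f(\tau,n)=\inf_{Q\in\calQ_\tau}\left\{H^2(P_f,Q_{gy})+\frac{\Lambda(Q)}{\sqrt n}\right\}.
\end{equation}
The first term measures how well a blurred link imitates $f$. The second measures how much the imitation reveals about the hidden direction.

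\begin{theorem}\label{thm:general}
 Let $c_0=10^{-3}$ and $1\le m\le c_0n$. For every link $f$ and every $\tau>0$, the following hold with $C$ depending only on $\alpha$.
 \begin{enumerate}
  \item[(i)] If $m\Delta_f(\tau,n)\ge C$, then $\rho_f(m,n)\le\tau$.
  \item[(ii)] If $m\Delta_f(\tau,n)<c_0$, then $\rho_f(m,n)\ge\tau$. More precisely, for each $\tau'\in(0,\tau)$ there is a link $f'$ such that
  \begin{equation}\label{eq:tv}
   \TV\big(\bbP_{\bw,f},\ \bbE_{\bv}\bbP_{\bx_\bv,f'}\big)\le\frac15,\qquad \bx_\bv=\frac{\bw+\tau'\bv}{\sqrt{1+\tau'^2}},
  \end{equation}
  where $\bv$ is a uniformly random unit vector orthogonal to $\bw$. If $f$ has $K_y<\infty$ and $\nu>0$, and $m\ge CK_y^2/\nu^2$, then $f'$ can be chosen with sub-exponential norm at most $CK_y$ and with $\Cov[f'(g),g^2]\ge\nu/2$.
 \end{enumerate}
\end{theorem}

Hence certifying error $\tau$ takes $\Theta(1/\Delta_f(\tau,n))$ samples whenever this number is at most a small multiple of $n$. The last sentence of the theorem shows that the lower bound persists if validity is required only over the MPR links of~\cite{lwl}, with parameters comparable to those of $f$.

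To apply the lower bound, one has to construct good imitations of $f$. Doing so shows that Algorithm~\ref{alg} is optimal in all three models.

\begin{theorem}\label{thm:three}
 For $C\le m\le c_0n$,
 \begin{equation}
  \rho_f(m,n)=\begin{cases}
   \Theta\big(m^{-1/3}\sqrt{\log m}\big)&\text{in Model A},\\
   \Theta\big(\min\{1/\sqrt{\log m},\ n^{1/4}/\sqrt m\}\big)&\text{in Model B},\\
   \Theta\big(\min\{1,\ n^{1/4}/\sqrt m\}\big)&\text{in Model C},
  \end{cases}
 \end{equation}
 and in each model $m\Delta_f(\tau,n)<c_0$ for all $\tau\le c\rho_f(m,n)$. If $m\to\infty$ and $m=o(\sqrt n)$, then $\rho_f=(1+o(1))\sigma/\sqrt{8\log m}$ in Model B and $\rho_f\to\sigma$ in Model C.
\end{theorem}

\begin{remark}
 A known link behaves very differently. Since $\bbE[y((\ba^T\bw)^2-1)]=\nu\cos^2\theta$, a user who knows $f$ can estimate $\sin^2\theta$ to within $O(m^{-1/2})$, and so certify error $O(m^{-1/4})$ in any dimension. In Model B with $n$ large, not knowing the link raises the cost of certifying error $\tau$ from $O(\tau^{-4})$ samples to $\exp((1+o(1))\sigma^2/(8\tau^2))$ samples. Adding the term $3\sin|\ba^T\bx|$ to the observations creates a kink at the origin and makes the cost polynomial again.
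\end{remark}

\begin{remark}
 Suppose that $\bw$ is computed by the algorithm of~\cite{lwl} from $m$ other samples. Algorithm~\ref{alg} is valid whether or not the assumptions of~\cite{lwl} hold. When they do, $\tau_0=O(\sqrt{k\log(nLr)(\log m)/m})$ with high probability, where $r$ is the latent radius. The certificate then has the optimal order as soon as this bound is $O(m^{-1/3})$ in Model A, or $o(\rho_f)$ in Models B and C.
\end{remark}

One might hope to do better by using $G$, or by choosing the estimate and its error bound from the same data. The next result rules this out.

\begin{corollary}\label{cor:range}
 Let $G:B^k(r)\to\calS^{n-1}$ be $L$-Lipschitz, and let $\bw\in\Range(G)$. Suppose that $\tau\le1$, $m\le c_0n$ and $m\Delta_f(\tau,n)<c_0$.
 \begin{enumerate}
  \item[(i)] Let $(\hat\bx,R)$ be any statistics such that $\err(\hat\bx,\bx)\le R$ with probability at least $1-\alpha$ under every signal $\bx\in\calS^{n-1}$ and every link. Then $\bbP_{\bw,f}(R\ge\tau/3)\ge3/5$.
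  \item[(ii)] Suppose also that $k\log(1+20Lr/\tau)\le n/10$. Then any test of $\bx\in\Range(G)$ against $\mathrm{dist}(\bx,\pm\Range(G))\ge\tau/2$, with the link unknown, has worst-case error probabilities summing to at least $3/4$.
 \end{enumerate}
\end{corollary}

For instance, in Model B with $(k\log(nLr))^2\ll m\ll\sqrt n$, signals in the range can be estimated with polynomially small error under the assumptions of~\cite{lwl}. Yet a representation error of order $1/\sqrt{\log m}$ cannot be detected.

\section{Conclusion and Future Work}

With an unknown link, certifying a reconstruction can be much harder than computing it. We characterized the cost for every link, and showed that one procedure attains the three different rates of the standard phase retrieval models.

Our results are theoretical and concern real Gaussian measurements, and the lower bounds assume $m\le c_0n$. They use signals outside $\Range(G)$, so they do not address a user who trusts the prior and doubts only the optimization. The certificate in Theorem~\ref{thm:general}(i) is tailored to $f$. It would be interesting to know what is lost by requiring one certificate to be near-optimal for all links, and what happens for Fourier measurements.

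\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Auxiliary Results}

We collect some general facts, followed by the coordinates used in all of the proofs.

\subsection{General Auxiliary Results}

We use the standard inequalities $H^2/2\le\TV\le H$ and $H^2(P^m,Q^m)\le mH^2(P,Q)$, together with the following.

\begin{lemma}\label{lem:hell}
 Let $P,Q$ have densities $q,q'$, and let $H=H(P,Q)$.
 \begin{enumerate}
  \item[(a)] If $q>0$ and $q'-q=E_1+E_2$, then $H^2\le4\int E_1^2/q+2\int|E_2|$.
  \item[(b)] For any event $E$, we have $Q(E)\le2P(E)+2H^2$.
  \item[(c)] For any function $u$, we have $|\bbE_Pu-\bbE_Qu|\le H\,(2\bbE_Pu^2+2\bbE_Qu^2)^{1/2}$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 For (a), use $(\sqrt{q'}-\sqrt q)^2\le\min\{(q'-q)^2/q,\,|q'-q|\}$, taking the first bound where $|E_1|\ge|E_2|$ and the second elsewhere. For (b), integrate $q'\le2q+2(\sqrt{q'}-\sqrt q)^2$. For (c), factor $q-q'$ as a difference of squares and apply Cauchy--Schwarz.
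\end{proof}

\begin{lemma}\label{lem:sphere}
 Let $u$ be the inner product of two independent uniform points of $\calS^{d-1}$, and suppose that $d':=d-12m\ge2$. Let $\lambda_1,\lambda_2,\ldots\in[0,1]$ be such that $1+\sum_j\lambda_ju^j\ge0$ almost surely. Then
 \[\bbE\Big(1+\sum_{j\ge1}\lambda_ju^j\Big)^m\le\exp\Big(\frac{6m}{d'-1}+\frac{m^2\lambda_1^2}{2d'}\Big).\]
\end{lemma}
\begin{proof}
 For $|u|<1$,
 \[1+\sum_j\lambda_ju^j\le e^{\lambda_1u}+\frac{2u^2}{1-u^2}\le e^{\lambda_1u}\Big(1+\frac{6u^2}{1-u^2}\Big)\le e^{\lambda_1u}(1-u^2)^{-6}.\]
 The density of $u$ is $N_d(1-u^2)^{(d-3)/2}$, where $N_{d+2}/N_d=d/(d-1)$. The expectation is therefore at most $(N_d/N_{d'})\,\bbE e^{m\lambda_1u'}$, where $u'$ is the corresponding inner product in dimension $d'$. We have $N_d/N_{d'}\le e^{6m/(d'-1)}$. Since $u'$ is symmetric and $\bbE u'^{2j}\le(2j-1)!!/d'^j$, we also have $\bbE e^{su'}\le e^{s^2/(2d')}$.
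\end{proof}

\begin{lemma}[A special case of Sion's theorem~\cite{sion}]\label{lem:sion}
 Let $X,Y$ be convex subsets of topological vector spaces, with $X$ compact. If $\calF:X\times Y\to\bbR$ is continuous and convex in its first argument, and continuous and concave in its second, then $\min_X\sup_Y\calF=\sup_Y\min_X\calF$.
\end{lemma}

\subsection{Auxiliary Results for Our Setup}\label{app:coords}

Replacing $(\bx,f)$ by $(-\bx,f(-\,\cdot))$ if necessary, write $\bx=\cos\theta\,\bw+\sin\theta\,\bv$ with $\bv\perp\bw$ a unit vector and $\theta\in[0,\pi/2]$. Put
\begin{equation}\label{eq:coords}
 g=\ba^T\bw,\qquad h=\ba^T\bv,\qquad t=\ba^T\bx=g\cos\theta+h\sin\theta,\qquad \xi=h\cos\theta-g\sin\theta.
\end{equation}
Then $g=t\cos\theta-\xi\sin\theta$, and $\xi$ is standard normal and independent of $(t,y)$. The component of $\ba$ orthogonal to $\bw$ and $\bv$ is independent of $(g,h,y)$. The law of $(g,h,y)$ lies in $\calQ_{\tan\theta}$, where $\calQ_\infty$ denotes the laws with $y=p(h)$. Conversely, every element of $\calQ_{\tan\theta}$ arises from some link $f$.

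\begin{lemma}\label{lem:mono}
 Let $0<\tau\le\tau_1\le\infty$ with $\tau<\infty$, and let $\kappa=\tau/\tau_1$. Let $(g,h,y)\sim Q\in\calQ_{\tau_1}$, and let $h_1=\kappa h+\sqrt{1-\kappa^2}\,z$ for an independent standard normal $z$. Then the law of $(g,h_1,y)$ lies in $\calQ_\tau$. Consequently,
 \begin{equation}\label{eq:mono}
  \Delta_f(\tau,n)\le H^2(P_f,Q_{gy})+\kappa^2\Lambda(Q)/\sqrt n,
 \end{equation}
 and $\Delta_f$ is nondecreasing in $\tau$.
\end{lemma}
\begin{proof}
 The variable $h_2=\sqrt{1-\kappa^2}\,h-\kappa z$ is independent of $(g,h_1)$. If $\tau_1<\infty$, then $g+\tau_1h=(g+\tau h_1)+\tau_1\sqrt{1-\kappa^2}\,h_2$. If $\tau_1=\infty$, then $h=h_2$. In both cases $h_2$ can be treated as internal randomness of the link. Finally, $\bbE[h_1\mid g,y]=\kappa\,\bbE[h\mid g,y]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg} (Guarantees for Algorithm~\ref{alg})}

We first show that each of the three bounds is valid. We use the coordinates~\eqref{eq:coords}, and the link is arbitrary in all three lemmas.

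\subsection{Useful Lemmas for Theorem~\ref{thm:alg}}

\begin{lemma}\label{lem:R1}
 With probability at least $1-\alpha/3$, either $\tilde\by=\mathbf 0$ or
 \begin{equation}\label{eq:pivot}
  |\cos\theta\,\bv^T\bb-\sin\theta\,\bw^T\bb|\le C_0\quad\text{and}\quad\big|\|\bPi\bb\|_2^2-(\bv^T\bb)^2-n\big|\le C_0\sqrt n.
 \end{equation}
 On this event, $\tan\theta\le R_1$.
\end{lemma}
\begin{proof}
 Given all $(g_i,h_i,y_i)$ with $\tilde\by\ne\mathbf 0$, the variable $\|\bPi\bb\|_2^2-(\bv^T\bb)^2$ is $\chi^2_{n-2}$. Chebyshev's inequality gives the second bound with probability at least $1-\alpha/6$.

 For the first bound, put $d_i=y_i-\bar y$. Its left side equals $|\sum_id_ig_i\xi_i|/\|\tilde\by\|_2$. Condition on all $(t_i,y_i)$, and let $V=\sum_id_i^2(t_i^2\cos^2\theta+\sin^2\theta)$. We may assume $V>0$, since otherwise $\tilde\by=\mathbf 0$. As $\sum_id_i=0$, the sum
 \[\sum_id_ig_i\xi_i=\sum_id_i\big(t_i\xi_i\cos\theta-(\xi_i^2-1)\sin\theta\big)\]
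 has mean zero and variance at most $2V$.

 Next, $\|\tilde\by\|_2^2/V=\sum_i\pi_iX_i^2$, where the $\pi_i\ge0$ sum to one and each $X_i$ is a possibly degenerate normal variable with $\bbE X_i^2=1$. Such a variable has standard deviation at least $1/2$ or mean at least $\sqrt3/2$ in absolute value. In either case $\bbP(|X_i|\le u)\le Cu$ for $u\le1/2$. If $\sum_i\pi_iX_i^2\le u^2/2$, then $\sum_i\pi_i\one\{|X_i|\le u\}\ge1/2$, which has probability at most $2Cu$ by Markov's inequality. Taking $u$ small and then $C_0$ large gives the first bound with probability at least $1-\alpha/6$.

 Let $U=(\|\bPi\bb\|_2^2-n+C_0\sqrt n)_+^{1/2}$. Under~\eqref{eq:pivot}, we have $|\bv^T\bb|\le U$. Since $1\le\cos\theta+\sin\theta$, it follows that $(|\bw^T\bb|-C_0)\sin\theta\le(U+C_0)\cos\theta$, which gives $\tan\theta\le R_1$.
\end{proof}

\begin{lemma}\label{lem:R2}
 With probability at least $1-\alpha/3$, we have $|Z_j-\bbE Z_j|\le C_0/(m^{1/3}\omega_j)$ for all $j$. On this event, $\tan\theta\le R_2$.
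\end{lemma}
\begin{proof}
 Plancherel's identity gives $\int\calK^2=\pi$, so $\Var[Z_j]\le\pi\phi(0)/(m\omega_j)\le2/(m\omega_j)$. By Chebyshev's inequality, the $j$-th bound fails with probability at most $2^{1-j}/C_0^2$. These probabilities sum to at most $\alpha/3$.

 Let $\Psi(\omega)=\bbE[\sign(y)\cos(\omega t)]$. Since $\xi$ is independent of $(t,y)$,
 \begin{equation}\label{eq:EZ}
  \bbE Z_j=\int_1^2e^{-\lambda^2\omega_j^2\sin^2\theta/2}\,\Psi(\lambda\omega_j\cos\theta)\,d\lambda.
 \end{equation}
 On the stated event, $z_j\le|\bbE Z_j|\le e^{-\omega_j^2\sin^2\theta/2}$ for all $j$. Hence $\sin\theta\le\hat s$.
\end{proof}

\begin{lemma}\label{lem:R3}
 With probability at least $1-\alpha/3$, we have $\tan\theta\le R_3$.
\end{lemma}
\begin{proof}
 Let $\tau=\tan\theta$, which we may assume is positive, and let $u_\ell(s)=\bbP(y>\ell\mid g=s)$. If $\tau<\infty$, then $u_\ell(s)$ is the mean of a fixed $[0,1]$-valued function under $\calN(s,\tau^2)$. The Neyman--Pearson lemma therefore gives
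 \begin{equation}\label{eq:NP}
  u_\ell(s)\le\Phi\big(\Phi^{-1}(u_\ell(s'))+|s-s'|/\tau\big)\qquad\text{for all }s,s'.
 \end{equation}
 If $\tau=\infty$, then $u_\ell$ is constant and~\eqref{eq:NP} still holds.

 Condition on the $g_i$. Intervals cut out at most $m^2$ nonempty index sets. By Hoeffding's inequality and a union bound, with probability at least $1-2/C_0$, the average of $u_\ell(g_i)$ over $g_i\in I$ lies in $[p^-(I,\ell),p^+(I,\ell)]$ for all $I$ and $\ell$. For any triple in~\eqref{eq:R3}, there are then $s\in I$ and $s'\in J$ with $u_\ell(s)\ge p^-(I,\ell)$ and $u_\ell(s')\le p^+(J,\ell)$. By~\eqref{eq:NP}, the denominator in~\eqref{eq:R3} is at most $\mathrm{diam}(I\cup J)/\tau$. Thus $R_3\ge\tau$. (When $\tau=\infty$, this shows that no admissible triple exists.)
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

Lemmas~\ref{lem:R1}--\ref{lem:R3} show that $R$ is a certificate. The laws of $R_2$ and $R_3$ do not depend on $n$, which gives the claimed uniformity.

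\underline{Part (i)}: We have $\bw^T\bb=m\hat\nu/\|\tilde\by\|_2$, where $\hat\nu=\frac1m\sum_i(y_i-\bar y)g_i^2$. Apply Chebyshev's inequality to the averages of $y_ig_i^2$, $y_i$ and $g_i^2$. With probability at least $1-\alpha/3$, $\hat\nu$ is within $CK_y/\sqrt m$ of $\Cov[y,g^2]=\nu\cos^2\theta$, and here $\cos^2\theta\ge1/2$. By Cauchy--Schwarz and Markov's inequality, $\|\tilde\by\|_2^2\le CmK_y^2$ with probability at least $1-\alpha/3$. On these two events,
\[|\bw^T\bb|\ge c\sqrt m\,|\nu|/K_y\ge2C_0.\]
Under~\eqref{eq:pivot}, we have $U^2\le(\bv^T\bb)^2+2C_0\sqrt n$ and $|\bv^T\bb|\le\tau_0|\bw^T\bb|+\sqrt2C_0$. Therefore
\[R_1\le\frac{\tau_0|\bw^T\bb|+Cn^{1/4}}{|\bw^T\bb|-C_0}\le\tau_0+\frac{Cn^{1/4}}{|\bw^T\bb|}\le\tau_0+\frac{CK_yn^{1/4}}{|\nu|\sqrt m}.\]

\underline{Part (ii)}: Let $u(t)=(2\Phi(F(t)/\sigma)-1)\phi(t)$ for $t\ge0$. Then $u''$ is integrable, and $u'(0)=2\phi(F(0)/\sigma)\phi(0)F'(0)/\sigma\ne0$. Two integrations by parts and the Riemann--Lebesgue lemma give
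\[\Psi(\omega)=2\int_0^\infty u(t)\cos(\omega t)\,dt=\frac{-2u'(0)+o(1)}{\omega^2}\qquad(\omega\to\infty).\]
By~\eqref{eq:EZ}, there are constants $c_1>0$ and $C_1\ge1$ such that $|\bbE Z_j|\ge c_1/\omega_j^2$ whenever $C_1\le\omega_j\le1/\tau_0$. Let $c_2=\min\{1,c_1/(4C_0)\}$. For small $\varepsilon$, there is an index $j$ with
\[C_1\le c_2/(2\varepsilon)<\omega_j\le c_2/\varepsilon.\]
This index satisfies $\omega_j\le1/\tau_0$ and $\omega_j\le c_1m^{1/3}/(4C_0)$. On the event of Lemma~\ref{lem:R2},
\[z_j\ge\frac{c_1}{\omega_j^2}-\frac{2C_0}{m^{1/3}\omega_j}\ge\frac{c_1}{2\omega_j^2}.\]
Hence $\hat s\le C\varepsilon\sqrt{\log(1/\varepsilon)}\le1/2$, and $R_2\le2\hat s$.

\underline{Part (iii)}: Fix $\delta\in(0,1)$, and take $\ell=\lceil2(1-\delta)\log m\rceil$,
\[I=\{s\ge0:\ \ell+1\le s^2\le\ell+1+\delta\},\qquad J=\{s\ge0:\ \ell-\delta\le s^2\le\ell\}.\]
Each interval has Gaussian measure $m^{-1+\delta+o(1)}$, so $N_I,N_J\ge m^{\delta/2}$ with probability tending to one. Since $t^2=(g+\tau_0h)^2/(1+\tau_0^2)$ and $\tau_0\sqrt{\log m}\to0$, the difference $t^2-g^2$ tends to zero in conditional probability, uniformly over $g\in I\cup J$. Thus $u_\ell\ge\Phi(1/\sigma)-o(1)$ on $I$ and $u_\ell\le1/2+o(1)$ on $J$. By Hoeffding's inequality, the denominator in~\eqref{eq:R3} is at least $1/\sigma-o(1)$ with probability tending to one. Since $\mathrm{diam}(I\cup J)=(1+2\delta+o(1))/(2\sqrt\ell)$, we then have
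\[R_3\le\frac{(1+2\delta+o(1))\,\sigma}{\sqrt{8(1-\delta)\log m}}.\]
As $\delta$ is arbitrary, the claim follows.

\underline{Part (iv)}: Fix $\delta\in(0,1)$ and a positive integer $\ell$. Take $I=[\ell+1,\ell+1+\delta]$ and $J=[\ell-\delta,\ell]$. Then $u_\ell\ge\Phi(1/\sigma)-o(1)$ on $I$, and $u_\ell\le1/2+\Phi(-\ell/\sigma)+o(1)$ on $J$. Both intervals have fixed positive probability. If $\ell$ is large enough in terms of $\delta$ and $\sigma$, the same argument gives $R_3\le(1+3\delta)\sigma$ with probability tending to one. \qed

\section{Proof of Theorem~\ref{thm:general} (Characterization for Every Link)}

Write $\Delta=\Delta_f(\tau,n)$. The upper bound uses a dual form of~\eqref{eq:Delta}, which supplies a single pair of test functions for all alternatives.

\subsection{A Useful Lemma for Theorem~\ref{thm:general}}

\begin{lemma}\label{lem:dual}
 If $\Delta>0$, there are bounded functions $\psi,\beta$ of $(g,y)$ such that for every $Q\in\calQ_\tau$,
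 \begin{equation}\label{eq:dual}
  \calF(Q;\psi,\beta):=\big(2-\bbE_{P_f}e^{-\psi}-\bbE_Qe^{\psi}\big)+\frac{\bbE_Q[2\beta h-\beta^2]}{\sqrt n}\ge\frac\Delta2.
 \end{equation}
\end{lemma}
\begin{proof}
 Enlarge $\calQ_\tau$ to $\bar\calQ_\tau$ by allowing $y\in\bar\bbR=[-\infty,\infty]$. The laws of $(t,y)$ on $\bbR\times\bar\bbR$ with $t\sim\calN(0,1)$ form a convex, tight and weakly closed set. Adjoining an independent standard normal $\xi$ and inverting the rotation~\eqref{eq:coords}, with $\tan\theta=\tau$, maps this set continuously and affinely onto $\bar\calQ_\tau$. Hence $\bar\calQ_\tau$ is convex and weakly compact.

 Let $\psi,\beta$ range over the bounded continuous functions on $\bbR\times\bar\bbR$. Then $\calF$ is concave and continuous in $(\psi,\beta)$ for the supremum norm. It is affine in $Q$. It is also weakly continuous in $Q$, because the law of $h$ is fixed and so $\beta h$ is uniformly integrable.

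 For densities $q,q'$, the pointwise infimum of $qe^{-\psi}+q'e^{\psi}$ is $2\sqrt{qq'}$. The best choice of $\beta$ is $\bbE_Q[h\mid g,y]$. Truncating these optimizers and approximating them by bounded continuous functions gives
 \[\sup_{\psi,\beta}\calF(Q;\psi,\beta)=H^2(P_f,Q_{gy})+\Lambda(Q)/\sqrt n.\]
 Mapping $y=\pm\infty$ to $0$ leaves $P_f$ unchanged and increases neither term. The right side is therefore at least $\Delta$ on all of $\bar\calQ_\tau$. Now apply Lemma~\ref{lem:sion}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\underline{Part (i)}: Take $\psi,\beta$ from Lemma~\ref{lem:dual}. Write $\psi_i=\psi(g_i,y_i)$, $\beta_i=\beta(g_i,y_i)$ and $A=\bbE_{P_f}e^{-\psi}$. Let
\[T=\frac{\|\sum_i\beta_i\bPi\ba_i\|_2^2}{\sum_i\beta_i^2},\]
with $T=0$ if all $\beta_i$ vanish. Set $R=\tau$ if
\begin{equation}\label{eq:accept}
 e^{-\sum_i\psi_i}\le\frac2\alpha A^m\qquad\text{and}\qquad T\le n-1+\sqrt{4n/\alpha},
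\end{equation}
and set $R=\infty$ otherwise. Under $\bbP_{\bw,f}$, the statistic $T$ is conditionally either $\chi^2_{n-1}$ or zero. By Markov's and Chebyshev's inequalities, each condition fails with probability at most $\alpha/2$. Hence $\bbP_{\bw,f}(R\le\tau)\ge1-\alpha$.

To show that $R$ is a certificate, take any link and any $\bx$ with $\tan\theta>\tau$. We must show that~\eqref{eq:accept} has probability at most $\alpha$. Apply Lemma~\ref{lem:mono} with $\tau_1=\tan\theta$, and apply~\eqref{eq:dual} to the law of $(g,h_1,y)$. One of the two terms in~\eqref{eq:dual} is at least $\Delta/4$.

If it is the first, then $A\cdot\bbE e^\psi\le(1-\Delta/8)^2\le e^{-\Delta/4}$. By Markov's inequality for $e^{\sum_i\psi_i}$, the first condition in~\eqref{eq:accept} has probability at most $(2/\alpha)e^{-m\Delta/4}\le\alpha$.

If it is the second, let $s=\bbE[\beta h]$. Since $\bbE[\beta h_1]=\kappa s$ is positive and $\kappa\le1$, we have $\bbE\beta^2\le2s$ and $s\ge\sqrt n\Delta/8$. By symmetrization and Cauchy--Schwarz,
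\[\bbE\Big|\sum_i\beta_ih_i-ms\Big|\le2\,\bbE\Big(\sum_i\beta_i^2h_i^2\Big)^{1/2}\le2\Big(2ms\cdot\bbE\max_ih_i^2\Big)^{1/2}\le C\sqrt{ms\log(2m)}.\]
As $\log(2m)\le2\sqrt n$, the event $\sum_i\beta_ih_i<ms/2$ has probability at most $C/\sqrt{m\Delta}\le\alpha/3$. The event $\sum_i\beta_i^2>6ms/\alpha$ has probability at most $\alpha/3$. Outside these two events,
\[\frac{(\sum_i\beta_ih_i)^2}{\sum_i\beta_i^2}\ge\frac{\alpha ms}{24}\ge\frac{\alpha\,m\Delta}{192}\sqrt n.\]
Given all $(g_i,h_i,y_i)$, the statistic $T$ is this ratio plus a $\chi^2_{n-2}$ variable. The latter exceeds $n-2-\sqrt{6n/\alpha}$ with probability at least $1-\alpha/3$. When $m\Delta$ is large enough, the second condition in~\eqref{eq:accept} therefore fails with probability at least $1-\alpha$.

\underline{Part (ii), choice of the link}: Choose $Q\in\calQ_\tau$ with $H^2(P_f,Q_{gy})\le c_0/m$ and $\Lambda(Q)\le c_0\sqrt n/m$.

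If $K_y<\infty$ and $\nu>0$, we first truncate $Q$. There is $K=CK_y$ such that $P_f(|y|>u)\le e^{1-u/K}$ for all $u\ge0$. Define $B$ by $e^{1-B/K}=c_0/m$, and replace $y$ by $y\one\{|y|\le B\}$ under $Q$. This keeps $Q$ in $\calQ_\tau$ and does not increase $\Lambda$. The same map moves $P_f$ by at most $\sqrt{2c_0/m}$ in Hellinger distance. By data processing and the triangle inequality, with or without truncation we have
\begin{equation}\label{eq:Qprop}
 H^2(P_f,Q_{gy})\le6c_0/m,\qquad\Lambda(Q)\le c_0\sqrt n/m.
\end{equation}
Let $\kappa=\tau'/\tau<1$, and define $h_1$ as in Lemma~\ref{lem:mono}. The law of $(g,h_1,y)$ lies in $\calQ_{\tau'}$. Hence there is a link $f'$ such that this is the law of $(\ba^T\bw,\ba^T\bv,y)$ under $(\bx_\bv,f')$, for every $\bv$.

In the truncated case, Lemma~\ref{lem:hell}(b) gives $Q(|y|>u)\le14e^{1-u/K}$ for $u\le B$, and this probability is zero for $u>B$. So $f'$ has sub-exponential norm at most $CK_y$. Lemma~\ref{lem:hell}(c) then gives $\bbE_Q[y(g^2-1)]\ge\nu-CK_y/\sqrt m$. When $m\ge CK_y^2/\nu^2$, it follows that $\Cov[f'(g),g^2]=(1+\tau'^2)\,\bbE_Q[y(g^2-1)]\ge\nu/2$.

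\underline{Part (ii), second moment}: Let $P'$ be the law of one sample in which $(\ba^T\bw,y)\sim Q_{gy}$ and $\bPi\ba$ is an independent standard Gaussian vector in $\bw^\perp$. Let $\mathsf h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the conditional law of $h_1$ given $(g,y)$ has density
\[\calL(g,y,z)=\sum_{j\ge0}\kappa^j\,\bbE_Q[\mathsf h_j(h)\mid g,y]\,\mathsf h_j(z)\]
with respect to $\calN(0,1)$. The series converges in $L^2$ because $\kappa<1$. One sample from $(\bx_\bv,f')$ has density $\calL(g,y,\ba^T\bv)$ with respect to $P'$, and
\[\bbE_{P'}\big[\calL(g,y,\ba^T\bv)\,\calL(g,y,\ba^T\bv')\big]=1+\sum_{j\ge1}\lambda_j(\bv^T\bv')^j,\qquad\lambda_j=\kappa^{2j}\,\bbE_Q\big[(\bbE_Q[\mathsf h_j(h)\mid g,y])^2\big].\]
The left side is nonnegative. Jensen's inequality gives $\lambda_j\le1$, and~\eqref{eq:Qprop} gives $m\lambda_1\le c_0\sqrt n$.

Apply Lemma~\ref{lem:sphere} with $d=n-1$. Since $n\ge1000m$, we have $d'-1\ge n/2$, and so
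\[1+\chi^2\big(\bbE_\bv\bbP_{\bx_\bv,f'}\,\big\|\,P'^m\big)\le\exp(12c_0+c_0^2).\]
Using $\TV\le\frac12\sqrt{\chi^2}$, the mixture is within $0.06$ of $P'^m$ in total variation. By~\eqref{eq:Qprop}, $\TV(\bbP_{\bw,f},P'^m)\le\sqrt{6c_0}<0.08$. This proves~\eqref{eq:tv}.

Any certificate has $R\ge\tau'$ with probability at least $1-\alpha$ under the mixture. By~\eqref{eq:tv}, $\bbP_{\bw,f}(R\ge\tau')\ge0.7>\alpha$. Thus $\rho_f\ge\tau'$ for every $\tau'<\tau$. \qed

\subsection{Proof of Corollary~\ref{cor:range}}

Use~\eqref{eq:tv} with $\tau'=0.99\tau$, and let $\theta=\arctan\tau'$.

For (i), consider the set $\{\bs\in\calS^{n-1}:\err(\hat\bx,\bs)\le R\}$. Under the mixture, with probability at least $1-\alpha$ it contains a point at angle $\theta$ from $\bw$. Under $\bbP_{\bw,f}$, it therefore contains both such a point and $\bw$ with probability at least $1-2\alpha-1/5\ge3/5$. The angle between lines is a metric, so on this event $R\ge\arctan R\ge\theta/2\ge\pi\tau'/8\ge\tau/3$.

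For (ii), $\Range(G)$ has a $(\tau/10)$-net of size at most $(1+20Lr/\tau)^k\le e^{n/10}$. For each net point $\bs$, concentration on the sphere gives $\bbP(|\bv^T\bs|>\|\bPi\bs\|_2/2)\le2e^{-(n-1)/8}$. As $n\ge1000$, none of these events occurs with probability at least $0.99$. In that case, every net point satisfies
\[\|\bx_\bv\pm\bs\|_2\ge\|\sin\theta\,\bv\pm\bPi\bs\|_2\ge\tfrac{\sqrt3}2\sin\theta\ge0.6\tau,\]
so $\mathrm{dist}(\bx_\bv,\pm\Range(G))\ge\tau/2$. Conditioning $\bv$ on this event gives a mixture of alternatives within total variation $0.21$ of $\bbP_{\bw,f}$. \qed

\section{Proof of Theorem~\ref{thm:three} (Rates for the Three Models)}

We construct links whose blurred versions imitate Models A and B. Links are described by densities $p(y\mid t)$, and $\calT_\tau u(g)=\bbE_h[u(g+\tau h)]$ denotes Gaussian blur in the input variable. In both constructions we approximately invert $\calT_\tau$ while keeping the density nonnegative.

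\subsection{Useful Lemmas for Theorem~\ref{thm:three}}

\begin{lemma}\label{lem:kink}
 In Model A, for all sufficiently small $\tau$, there is $Q\in\calQ_\tau$ with
 \[H^2(P_f,Q_{gy})\le\frac{C\tau^3}{\log^{3/2}(1/\tau)}\qquad\text{and}\qquad\Lambda(Q)\le\tau^{1.7}.\]
\end{lemma}
\begin{proof}
 Translating $y$, we may assume $F(0)=0$. Let
 \[q(y\mid t)=\phi_\sigma(y-F(|t|)),\qquad\zeta(y)=\partial_tq(y\mid0+)=F'(0)\,y\,\phi_\sigma(y)/\sigma^2.\]
 Put $B=\log^{2/3}(1/\tau)$, $\zeta_B=\zeta\one_{[-B,B]}$ and $W=\sqrt{\log(1/\tau)/30}$.

 \underline{Construction}: The function $d(s)=\bbE|s+h|-|s|$ satisfies $0\le d\le2\phi$ and has Fourier transform $\hat d(\omega)=2(1-e^{-\omega^2/2})/\omega^2$. Fix a smooth even function $\vartheta:\bbR\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define a real function $\psi$ by
 \[\hat\psi(\omega)=\hat d(\omega)\,e^{\omega^2/2}\,\vartheta(\omega/W).\]
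 The $L^1$ norms of $\hat\psi$ and its first four derivatives are at most $CW^5e^{2W^2}\le Ce^{3W^2}=C\tau^{-0.1}$. Fourier inversion and Plancherel's identity give
 \begin{equation}\label{eq:psi}
  |\psi(s)|\le\frac{C\tau^{-0.1}}{(1+|s|)^4},\qquad\int(d-\calT_1\psi)^2\le\frac1{2\pi}\int_{|\omega|>W}\frac4{\omega^4}\,d\omega\le\frac{C}{W^{3}}.
 \end{equation}
 Let $d_\tau(t)=\tau d(t/\tau)$, $\psi_\tau(t)=\tau\psi(t/\tau)$ and $\tilde\psi=\psi_\tau\one_{[-1,1]}$. Define
 \[p(y\mid t)=q(y\mid t)-\zeta_B(y)\,\tilde\psi(t).\]
 For $|t|\le1$ and $|y|\le B$, we have $|\zeta(y)|/q(y\mid t)\le CBe^{CB}=\tau^{-o(1)}$. Since $|\tilde\psi|\le C\tau^{0.9}$, for small $\tau$ we obtain
 \begin{equation}\label{eq:rel}
  |p-q|\le\tau^{0.89}q\quad\text{everywhere}.
 \end{equation}
 As $\zeta_B$ is odd, $p(\cdot\mid t)$ is a probability density. Let $Q\in\calQ_\tau$ correspond to $p$.

 \underline{Hellinger distance}: The map $t\mapsto q(y\mid t)-\zeta(y)|t|$ has a locally Lipschitz derivative. Taylor's formula therefore gives $\calT_\tau q-q=\zeta d_\tau+D$, where
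 \[D(y\mid g)=\tau^2\,\bbE_h\Big[h^2\int_0^1(1-s)\,\partial_t^2q(y\mid g+s\tau h)\,ds\Big]\]
 and, for $t\ne0$,
 \[\partial_t^2q(y\mid t)=F'(|t|)^2\phi_\sigma''(y-F(|t|))-F''(|t|)\phi_\sigma'(y-F(|t|)).\]
 The last function has $L^1(dy)$ norm at most $C(1+t^2)$. Its norm in $L^2(dy/q(y\mid g))$ obeys the same bound whenever $|F(|t|)-F(|g|)|\le1$.

 Split $D=D_1+D_2$ by inserting the indicator of $\max\{|g|,|h|\}\le\tau^{-1/4}$ and of its complement. On the first event, $|F(|g+s\tau h|)-F(|g|)|\le C\sqrt\tau\le1$. Writing $\iint$ for integration against $dy\,\phi(g)\,dg$, Minkowski's inequality and Gaussian tail bounds give
 \[\iint D_1^2/q\le C\tau^4,\qquad\iint|D_2|\le C\tau^4.\]
 Now write $\calT_\tau p-q=E_1+E_2$, where
 \begin{align*}
  E_1&=D_1+\zeta_B\,(d_\tau-\calT_\tau\psi_\tau)\one\{|g|\le2\},\\
  E_2&=D_2+(\zeta-\zeta_B)d_\tau+\zeta_B\,\calT_\tau(\psi_\tau-\tilde\psi)\one\{|g|\le2\}+\zeta_B\,(d_\tau-\calT_\tau\tilde\psi)\one\{|g|>2\}.
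 \end{align*}
 For $|g|\le2$, we have $\int\zeta(y)^2/q(y\mid g)\,dy\le C$. By~\eqref{eq:psi} and rescaling, $\iint E_1^2/q\le C\tau^4+C\tau^3/W^3$.

 Each of the last three terms of $E_2$ has integrated absolute value $O(\tau^4)$. Indeed, $\int|\zeta-\zeta_B|\le Ce^{-B^2/(2\sigma^2)}$, and $\sup|\psi_\tau-\tilde\psi|\le C\tau^{4.9}$ by~\eqref{eq:psi}, and both $d_\tau$ and $\calT_\tau\tilde\psi$ are $O(e^{-1/(2\tau^2)})$ on $|g|>2$. Lemma~\ref{lem:hell}(a) now gives the first claim.

 \underline{The term $\Lambda(Q)$}: Below, $p$ and $q$ inside $\bbE_h$ are evaluated at $(y\mid g+\tau h)$. Since $p\ge q/2$,
 \[\Lambda(Q)=\iint\frac{(\bbE_h[hp])^2}{\bbE_hp}\le4\iint\frac{(\bbE_h[hq])^2+(\bbE_h[h(p-q)])^2}{\bbE_hq}.\]
 Gaussian integration by parts gives $\bbE_h[hq]=\tau\bbE_h[\partial_tq]$. By Cauchy--Schwarz and~\eqref{eq:rel}, the last integrand is at most $\tau^2\bbE_h[(\partial_tq)^2/q]+\tau^{1.78}\bbE_h[h^2q]$. Therefore, for small $\tau$,
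 \[\Lambda(Q)\le4\tau^2\,\bbE[F'(|g+\tau h|)^2]/\sigma^2+4\tau^{1.78}\le\tau^{1.7}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:intensity}
 In Model B, fix $\delta\in(0,1)$ and let $\tau=(1-\delta)\sigma/\sqrt{8\log m}$. As $m\to\infty$, there is $Q\in\calQ_\tau$ with $H^2(P_f,Q_{gy})=o(1/m)$ and $\Lambda(Q)=O(\tau^2)$.
\end{lemma}
\begin{proof}
 Constants in this proof may depend on $\delta$. Put $b=\sqrt{2\log m}$ and $A=8/\delta^2$, so that $\tau=(1-\delta)\sigma/(2b)$. The density $q(y\mid t)=\phi_\sigma(y-t^2)$ extends to an entire function of $t$. For real $|t|\le(1+\delta)b$, define
 \[\tilde p(y\mid t)=\int_{-Ab}^{Ab}q(y\mid t+\ii\tau z)\,\phi(z)\,dz.\]
 This is real, by the symmetry $z\mapsto-z$. Write
 \[s=(y-t^2)/\sigma,\qquad\gamma=2\tau t/\sigma,\qquad\epsilon=\tau^2/\sigma=O(b^{-2}).\]
 Then $|\gamma|\le1-\delta^2$, so $a:=1-\gamma^2\ge\delta^2$. For real $z$,
 \begin{equation}\label{eq:absq}
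  q(y\mid t+\ii\tau z)=\sigma^{-1}\phi(s-\ii\gamma z+\epsilon z^2),\qquad|q(y\mid t+\ii\tau z)|=\sigma^{-1}\phi(s+\epsilon z^2)\,e^{\gamma^2z^2/2}.
 \end{equation}

 \underline{Positivity}: We claim that $\tilde p(y\mid t)>0$ whenever $|s|\le2b$, for large $m$. We have $2\pi\sigma\tilde p=\int_{-Ab}^{Ab}e^{S(z)}dz$, where
 \[S(z)=-\tfrac12(s-\ii\gamma z+\epsilon z^2)^2-\tfrac12z^2.\]
 Uniformly in $s$, $t$ and complex $z$ with $|z|\le2Ab$,
 \[S''(z)=-1-(2\epsilon z-\ii\gamma)^2-2\epsilon(s-\ii\gamma z+\epsilon z^2)=-a+O(1/b).\]
 The function $u\mapsto S(\ii u)$ is real for real $u$. Its derivative at zero is $-\gamma s$, and its second derivative is at least $\delta^2/2$ on $[-2Ab,2Ab]$. It therefore has a critical point $u_*$ with $|u_*|\le4b/\delta^2=Ab/2$. With $z_*=\ii u_*$, the number $S(z_*)$ is real, and on the disc $|z|\le2Ab$,
 \[S(z)=S(z_*)-\tfrac a2(z-z_*)^2+O(|z-z_*|^2/b).\]
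 Deform the path of integration into the polygonal path through $-Ab$, $-Ab+z_*$, $Ab+z_*$ and $Ab$. On the horizontal piece, $z=z_*+u$ with $u$ real, and
 \[\big|e^{S(z)-S(z_*)}-e^{-au^2/2}\big|\le(Cu^2/b)\,e^{-au^2/4}.\]
 This piece contributes $e^{S(z_*)}(\sqrt{2\pi/a}+o(1))$. On the vertical pieces, $\mathrm{Re}\,(z-z_*)^2\ge\frac34A^2b^2$. Together they contribute at most $e^{S(z_*)}Ab\,e^{-3aA^2b^2/8+O(b)}=o(e^{S(z_*)})$ in modulus. All estimates are uniform, which proves the claim.

 \underline{Construction}: A Gaussian density with a complex mean integrates to one, so
 \[\int\tilde p(y\mid t)\,dy=1-2\Phi(-Ab)=1-O(m^{-3}).\]
 For $|z|\le Ab$, we have $\epsilon z^2=O(1)$. Hence~\eqref{eq:absq} gives
 \[\int_{|s|>2b}|\tilde p(y\mid t)|\,dy\le2\Phi(-2b+O(1))/\delta=O(m^{-3}).\]
 For $|t|\le(1+\delta)b$, let $p(\cdot\mid t)$ be the restriction of $\tilde p(\cdot\mid t)$ to $|s|\le2b$, normalized to a probability density. Then $\|p(\cdot\mid t)-\tilde p(\cdot\mid t)\|_1=O(m^{-3})$. For other $t$, let $p=q$. Let $Q\in\calQ_\tau$ correspond to $p$.

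 \underline{Hellinger distance}: Fix $|g|\le b$ and $j\in\{0,1\}$, and let $h,z$ be independent standard normal variables. If $|h|\le Ab$, then $|g+\tau h|\le b+O(1)\le(1+\delta)b$. Up to an error of $O(m^{-3})$ in $L^1(dy)$, the function $\bbE[h^jp(y\mid g+\tau h)]$ therefore equals
 \[\bbE\big[h^j\,q(y\mid g+\tau(h+\ii z))\,\one\{|h|\le Ab,\ |z|\le Ab\}\big].\]
 We replace the square by the disc $\calD=\{h^2+z^2\le A^2b^2\}$. By~\eqref{eq:absq}, the additional $L^1(dy)$ error is at most
 \[\int_{\calD^c}|h|^je^{-\delta^2(h^2+z^2)/2}\,dh\,dz=O(m^{-3}).\]
 On the disc, expand $q$ in powers of $h+\ii z$. By rotational symmetry, only the term of degree $j$ has nonzero expectation. The result is $\tau^j\partial_g^jq(y\mid g)\,\bbE[h^{2j}\one_\calD]$. Since $\bbE[h^{2j}\one_\calD]=1-O(m^{-3})$ and $\|\tau^j\partial_g^jq(\cdot\mid g)\|_1=O(1)$, we obtain
 \[\big\|\bbE[h^jp(\cdot\mid g+\tau h)]-\tau^j\partial_g^jq(\cdot\mid g)\big\|_1=O(m^{-3})\qquad(|g|\le b).\]
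 For $|g|>b$, the same norm is at most $C(1+\tau|g|)$, and $\bbE[(1+\tau|g|)\one\{|g|>b\}]=O(1/(mb))$. Consequently,
 \begin{equation}\label{eq:L1}
  \iint\big|\bbE_h[h^jp(y\mid g+\tau h)]-\tau^j\partial_g^jq(y\mid g)\big|\,dy\,\phi(g)\,dg=o(1/m),\qquad j=0,1.
 \end{equation}
 The case $j=0$ gives $H^2(P_f,Q_{gy})\le2\,\TV(P_f,Q_{gy})=o(1/m)$.

 \underline{The term $\Lambda(Q)$}: Let $\mu=\bbE_Q[h\mid g,y]$, $\beta=\mu\one\{|\mu|\le m^{1/4}\}$ and $\Lambda'=\bbE_Q\beta^2=\bbE_Q[\beta h]$. Since $\bbE\mu^4\le3$, we have $\Lambda(Q)\le\Lambda'+3/\sqrt m$. The case $j=0$ of~\eqref{eq:L1} gives $\bbE_{P_f}\beta^2\le\Lambda'+m^{-1/2}$. Also, $\bbE_{P_f}[(\partial_g\log q)^2]=4/\sigma^2$. The case $j=1$ and Cauchy--Schwarz now yield
 \[\Lambda'\le\tau\,\bbE_{P_f}[\beta\,\partial_g\log q]+m^{-3/4}\le\frac{2\tau}\sigma\sqrt{\Lambda'+m^{-1/2}}+m^{-3/4}.\]
 Hence $\Lambda(Q)=O(\tau^2+m^{-1/2})=O(\tau^2)$.
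\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

The upper bounds follow from Theorem~\ref{thm:alg} with $\tau_0=0$. Part (i) of that theorem applies to Models B and C, since $y$ is sub-exponential and $\nu$ equals $2$ and $\sqrt{2/(\pi(1+\sigma^2))}$, respectively.

For the lower bounds, we exhibit $\tau$ of the required size with $m\Delta_f(\tau,n)<c_0$ and apply Theorem~\ref{thm:general}(ii). The same inequality then holds for all smaller $\tau$ by Lemma~\ref{lem:mono}.

\underline{Model A}: Take $\tau=cm^{-1/3}\sqrt{\log m}$. For large $m$, we have $\log(1/\tau)\ge\frac14\log m$. Since $n\ge m$, Lemma~\ref{lem:kink} gives
\[m\Delta_f(\tau,n)\le Cc^3+\sqrt m\,\tau^{1.7}=Cc^3+o(1).\]
This is less than $c_0$ when $c$ is small and $m$ is large.

\underline{Model B}: Fix $\delta\in(0,1)$. By Lemma~\ref{lem:intensity} and~\eqref{eq:mono}, for all $\tau\le(1-\delta)\sigma/\sqrt{8\log m}$,
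\[m\Delta_f(\tau,n)\le o(1)+C_\delta\,m\tau^2/\sqrt n.\]
For large $m$ and a small enough $c_\delta>0$, we may thus take
\[\tau=\min\big\{(1-\delta)\sigma/\sqrt{8\log m},\ c_\delta n^{1/4}/\sqrt m\big\}.\]
The choice $\delta=1/2$ gives the order of $\rho_f$. If $m=o(\sqrt n)$, the first term is eventually the smaller one for each fixed $\delta$, which gives the exact constant.

\underline{Model C}: The link $p(t)=|t|$ defines $Q\in\calQ_\sigma$ with $Q_{gy}=P_f$ and $\Lambda(Q)\le1$. By~\eqref{eq:mono}, $m\Delta_f(\tau,n)\le m\tau^2/(\sigma^2\sqrt n)$ for $\tau\le\sigma$. We may thus take
\[\tau=\sigma\min\big\{1,\ \sqrt{c_0/2}\;n^{1/4}/\sqrt m\big\}.\]
This eventually equals $\sigma$ when $m=o(\sqrt n)$, which completes the proof. \qed

\end{document}
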